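\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The sign of a multiple logistic regression coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Let $\hat\beta_j$ be the maximum likelihood estimate of one slope in a
logistic regression with an intercept and $d$ rational valued predictors.
When $d=1$ its sign is that of a difference of two sample means.
We find what replaces that rule for general $d$.
Assuming only that the estimate exists and is unique, one can write down in
polynomial time a list of integer additions, subtractions and multiplications
whose result is positive if and only if $\hat\beta_j>0$.
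Conversely, every such list can be turned into a data set in which the sign of
$\hat\beta_j$ tells whether the result is positive.
Finding the sign is therefore equivalent to the problem PosSLP,
which captures polynomial time computation in exact arithmetic.
The first statement extends to log-linear, multinomial and Cox models.
The converse holds even in orthogonal designs, and for every smooth link
satisfying the usual log-concavity condition.
Finally, any $k$ digits of the estimate can be computed in time polynomial in
$k$ and the size of the data, however close the data are to separation, and
finding the sign is P-complete when $|\hat\beta_j|\ge1$.
\end{abstract}

\section{Introduction}

This paper determines, up to polynomial time equivalence, how hard it is to
find the sign of one coefficient in a logistic regression with several
predictors. The sign of the maximum likelihood estimate (MLE) can always be
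found exactly from a short list of additions, subtractions and multiplications
of integers. Nothing essentially simpler will do, because every such list is
carried out by some logistic regression.

The question comes from \cite{owen:roed:2014}, who proved a conjecture of
\cite{ray:roed:neye:2013} from sensitivity testing. Write $\bar x_y$ for the
mean predictor among the cases with response $y$. For a scalar predictor they
showed that $\sign(\hat\beta)=\sign(\bar x_1-\bar x_0)$, and that the same rule
serves all log-concave links. For a vector predictor they showed that
$\hat\beta^\tran(\bar x_1-\bar x_0)>0$ unless both vectors vanish. This leaves
open the signs of the individual coefficients, which are what one reports as
the directions of the adjusted effects.

One might hope for a rule like the one for least squares, where the sign is that
of a determinant. One might instead doubt that any short exact rule exists.
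The fitted odds are algebraic numbers whose degree can be enormous, and near
separation the likelihood is so flat that almost maximizing it says little
about the coefficients. The truth lies in between. The sign problem is
equivalent to PosSLP, the problem of deciding whether an integer given by a list
of arithmetic operations is positive. \cite{alle:etal:2009} showed that
polynomial time with an oracle for PosSLP is the same as polynomial time with
exact rational arithmetic at unit cost. No polynomial time algorithm for PosSLP
is known, and \cite{burg:jind:2024} give conditional evidence that none exists.
A polynomial time sign rule for multiple logistic regression would supply one.
It would, for instance, let us compare sums of square roots of integers in
polynomial time, a problem that goes back to \cite{gare:grah:john:1976}.

Section~\ref{sec:notation} sets out the notation and states the equivalence.
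Section~\ref{sec:proof} proves it. One step of the proof is a polynomial time
algorithm for the digits of the MLE itself, with no assumption on conditioning.
Section~\ref{sec:general} treats other links, other likelihoods, and
coefficients that are known to be far from zero.

Several earlier results are related to ours. \cite{belr:etal:2023} show that
equal class means characterize a null fit for general convex losses.
\cite{cata:etal:2006} study the algebraic degree of maximum likelihood
estimates. \cite{stra:vish:2019} and \cite{burg:etal:2020} give polynomial
time algorithms that nearly optimize objectives of log-linear type, with the
error measured in the objective or in the fitted distribution.
Our methods also have precedents. Running Newton's method in exact arithmetic
to settle a comparison is the idea of \cite{tiwa:1992}, and
\cite{etes:stew:yann:2017} use it to classify extinction probabilities of
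branching processes in terms of PosSLP. Fixing one linear form at a time
follows \cite{tard:1986}. \cite{tara:vyal:2008} encode arithmetic in
semidefinite programs. \cite{milt:schm:2024} obtain arithmetic from the Taylor
terms of a curved constraint, at a scale made tiny by repeated squaring.
A regression has no constraints, so in our construction each result pulls on
its own inputs, and that feedback has to be controlled.

\section{Notation and basic result}\label{sec:notation}

We observe $(x_i,y_i)$ for $i=1,\dots,n$, with $x_i\in\mathbb{Q}^d$ and
$y_i\in\{0,1\}$. Numbers are written in binary, $d$ is part of the input, and
running times count bit operations. The model is
$\Pr(Y=1\mid X=x)=G(\alpha+x^\tran\beta)$, where $G(z)=e^z/(1+e^z)$ until
Section~\ref{sec:general}. Put $\ell_1=-\log G$ and $\ell_0=-\log(1-G)$.
The MLE $(\hat\alpha,\hat\beta)$ minimizes
\begin{align}\label{eq:loss}
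L(\alpha,\beta)=\sum_{i=1}^n\ell_{y_i}(\alpha+x_i^\tran\beta).
\end{align}

\begin{assumption}[Overlap and full rank]\label{as:overlap}
There is no $(\alpha,\beta)\ne0$ such that
$(2y_i-1)(\alpha+x_i^\tran\beta)\ge0$ for every $i$.
\end{assumption}

This condition is necessary and sufficient for the logistic MLE to exist and be
unique \citep{silv:1981,albe:ande:1984}. It can be checked by linear programming.

A \emph{straight-line program} of length $s$ defines integers $v_1,\dots,v_s$.
Here $v_1=1$, and each later $v_k$ is specified to be $v_i+v_j$, $v_i-v_j$ or
$v_iv_j$ for some $i,j<k$. Its output is $v_s$. PosSLP is the problem of
deciding whether $v_s>0$. The difficulty is that $v_s$ may have exponentially
many digits.

\begin{theorem}\label{thm:main}
For logistic regression there are polynomial time algorithms for the following
two tasks.
\begin{enumerate}
\item[(a)] Given data satisfying Assumption~\ref{as:overlap} and an index $j$,
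produce a straight-line program whose output is positive if and only if
$\hat\beta_j>0$.
\item[(b)] Given a straight-line program, produce data satisfying
Assumption~\ref{as:overlap} and an index $j$, such that $\hat\beta_j>0$ if the
output is positive and $\hat\beta_j<0$ if it is not. In these data each
$x_i\in\{-1,0,1\}^d$ has at most three nonzero entries, $\sum_ix_i=0$, and
$\sum_ix_ix_i^\tran$ is a multiple of the identity.
\end{enumerate}
Thus deciding whether $\hat\beta_j>0$ is equivalent to PosSLP under polynomial
time many-one reductions.
\end{theorem}

Applying (a) a second time, with predictor $j$ negated, separates all three
possible signs. In (b) the design is orthogonal, so the least squares slopes
are proportional to $\bar x_1-\bar x_0$. The difficulty owes nothing to
collinearity.

The program in (a) depends on the digits of the data. In contrast to the case
$d=1$, no fixed finite list of polynomials in the data can determine the sign,
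even for $d=2$ and $n=6$. To see this, let $t>1$ and $w>0$ be real. Take
responses $1,0,1,1,0,1$ at the points
$$(0,0),\quad(0,w),\quad(1,0),\quad(1,0),\quad(1,0),\quad(t,1).$$
Assumption~\ref{as:overlap} holds. Let $p_i$ be the fitted probabilities when
the second predictor is left out. By the score equation for that predictor,
$\hat\beta_2=0$ exactly when $w=(1-p_6)/p_2$. The reduced fit does not depend
on $w$, and it tends to $(0,\log2)$ as $t\to\infty$. So $\hat\beta_2$ vanishes
on the graph of a positive function of $t$ that decays exponentially. Such a
graph is not semialgebraic.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first three subsections prove part (a), and the last two prove part (b).

\subsection{Log-linear form}\label{sec:loglin}

Let $A$ be an $r\times m$ integer matrix with rows $a_i^\tran$, where $r\ge2$,
and let $c$ be a vector of nonnegative integers. Consider the Poisson objective
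\begin{align}\label{eq:poisson}
f(\theta)=\sum_{i=1}^r\bigl(\exp(a_i^\tran\theta)-c_ia_i^\tran\theta\bigr).
\end{align}
We call this a \emph{regular} problem if the column space of $A$ contains the
constant vector and $f$ has a unique minimizer $\hat\theta$. Then $A$ has rank
$m$, and $f$ is strictly convex with bounded sublevel sets.

Logistic regression is a special case, by the multinomial-Poisson
transformation \citep{bake:1994}. First multiply the predictors by a common
positive denominator, which changes no signs. Then replace observation $i$ by
two counts $y_i$ and $1-y_i$, with log means $\gamma_i+\alpha+x_i^\tran\beta$
and $\gamma_i$. Minimizing $f$ over the $\gamma_i$ leaves $L(\alpha,\beta)+n$.
It is therefore enough to prove (a) for a coordinate $\hat\theta_j$ in a
regular problem.

Let $K$ be the largest of $2$, the $|a_{ij}|$ and the $c_i$. Put
$B=(rK)^{2m}$. Then $B\ge16$, and $\log B$ is polynomial in the length of the
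input. We write $\|\cdot\|$ for the maximum norm, so that
$|a_i^\tran\theta|\le B\|\theta\|$.

\begin{lemma}\label{lem:bounds}
In a regular problem, $a_i^\tran\hat\theta\le\log(rK)$ for all $i$, and
$\|\hat\theta\|\le B$. Moreover, for every positive diagonal matrix $W$ and
every $v\in\real^r$,
\begin{align}\label{eq:wls}
\|(A^\tran WA)^{-1}A^\tran Wv\|\le B\|v\|.
\end{align}
\end{lemma}
\begin{proof}
The fitted means sum to $\sum_ic_i\le rK$, which gives the first claim.
Since $f(\hat\theta)\le f(0)=r$, the point $\hat\theta$ lies in the polyhedron
defined by $c^\tran A\theta\ge-r$ and $a_i^\tran\theta\le rK$ for all $i$.
Along any recession direction of this polyhedron $f$ would be nonincreasing,
so the polyhedron is bounded. By Cramer's rule its vertices have norm at most
$m!(rK^2)^m\le B$.

By Cramer's rule and the Cauchy--Binet formula, the vector in~\eqref{eq:wls} is
a convex combination of the vectors $A_I^{-1}v_I$, where $A_I$ ranges over the
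nonsingular $m\times m$ submatrices of $A$ \citep{bent:tebo:1990}. Each of
these has norm at most $m!K^{m-1}\|v\|$.
\end{proof}

The bound~\eqref{eq:wls} does not involve $W$. This matters because a fitted
mean can be doubly exponentially small in the length of the input.

\subsection{The leading digits of the MLE}

\begin{theorem}\label{thm:digits}
Given a regular problem and an integer $k\ge1$, a rational $\theta$ with
$\|\theta-\hat\theta\|\le2^{-k}$ can be computed in time polynomial in $k$ and
the length of the input.
\end{theorem}

We use the ellipsoid method in the following form
\citep[Theorem 4.3.13]{grot:lova:schr:1988}. Suppose that a convex function on
Euclidean space can be evaluated at rational points, to any requested number of
bits, in polynomial time. Suppose also that it has a minimizer in a given box.
Then a rational point at which the function is within $\varepsilon$ of its
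minimum can be found in time polynomial in $\log(1/\varepsilon)$ and the length
of the input, including the box.

\begin{proof}
We determine $m$ linear predictors, one at a time. Put
$\delta_0=2^{-k}B^{-3m-1}$. Suppose that we have a set $I$ of fewer than $m$
indices, with the $a_i$ for $i\in I$ linearly independent, and rational numbers
$t_i$ such that
$$|t_i-a_i^\tran\hat\theta|\le\delta\equiv B^{3|I|}\delta_0,\qquad i\in I.$$
At the start $I$ is empty. Let $V$ be the span of these $a_i$, and put
$$J=\{i\mid a_i\notin V\},\qquad
E=\{\theta\mid a_i^\tran\theta=t_i\text{ for }i\in I\}.$$
Let $\theta^E$ minimize $f$ on $E$. Write $\mu_i=\exp(a_i^\tran\theta^E)$ and
$S=\sum_{i\in J}\mu_i$.

First we show that $h=\theta^E-\hat\theta$ is small. By the mean value theorem,
$\nabla f(\theta^E)=A^\tran WAh$ for some positive diagonal $W$. This gradient
lies in $V$. Hence $h$ is the unique minimizer of $h^\tran A^\tran WAh$ subject
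to $a_i^\tran h=t_i-a_i^\tran\hat\theta$ for $i\in I$. It is the limit of
weighted least squares solutions, with these responses on $I$ and zero responses
elsewhere, as the weights on $I$ tend to infinity. From~\eqref{eq:wls} we get
\begin{align}\label{eq:stable}
\|\theta^E-\hat\theta\|\le B\delta.
\end{align}
In particular $\|\theta^E\|\le2B$ and $a_i^\tran\theta^E\le\log(rK)+1$.

Second, let $\varepsilon=\delta^2/(64r)$. We find a rational $\theta'\in E$ with
\begin{align}\label{eq:relative}
f(\theta')-f(\theta^E)\le\varepsilon S.
\end{align}
Parametrize $E$ by $m-|I|$ of the coordinates of $\theta$, and let
$b=A^\tran c$. There are two cases.

If $b\in V$, then on $E$ the function $f$ is a constant plus
$\sum_{i\in J}\exp(a_i^\tran\theta)$. The logarithm of that sum is convex, and
it is easily evaluated after factoring out the largest term. Minimizing the
logarithm to within $\varepsilon/2$ gives~\eqref{eq:relative}.

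If $b\notin V$, then by Cramer's rule there is an integer vector $w\perp V$
with $\|w\|\le B$ and $b^\tran w\ne0$. Stationarity gives
$\sum_{i\in J}\mu_ia_i^\tran w=b^\tran w$. The right side is a nonzero integer,
so $S\ge B^{-2}$, and an absolute error of $\varepsilon B^{-2}$ suffices. To
keep function values of polynomial length, replace $e^z$ by its tangent line
for $z>z_0\equiv\lceil\log_2(rK)\rceil+2$. The modified $f$ is convex and agrees
with $f$ near $\theta^E$, so it has the same minimum on $E$. At a point of $E$
where some $a_i^\tran\theta>z_0$, Taylor's formula about $\theta^E$ shows that
it exceeds that minimum by at least
$\int_{z_0-1}^{z_0}(z_0-z)e^z\,\mathrm{d}z\ge1/2$. Therefore minimizing the
modified function to within $\varepsilon B^{-2}$ gives~\eqref{eq:relative}.

Third, we extract one more linear predictor. Write
$\Delta_i=a_i^\tran(\theta'-\theta^E)$ and $\mu_i'=\mu_ie^{\Delta_i}$.
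Since $e^\Delta-1-\Delta\ge(e^{\Delta/2}-1)^2$,
$$\varepsilon S\ge f(\theta')-f(\theta^E)
=\sum_{i\in J}\mu_i(e^{\Delta_i}-1-\Delta_i)
\ge\sum_{i\in J}\Bigl(\sqrt{\mu_i'}-\sqrt{\mu_i}\Bigr)^2.$$
Choose $i\in J$ to maximize $a_i^\tran\theta'$. Then
$\sqrt{\mu_i'}\ge\sqrt{S/r}-\sqrt{\varepsilon S}\ge\frac12\sqrt{S/r}$.
It follows that $|e^{-\Delta_i/2}-1|\le2\sqrt{r\varepsilon}=\delta/4$, and so
$|\Delta_i|\le\delta$. Let $t_i$ be $a_i^\tran\theta'$ rounded to a multiple of
$\delta_0$. By~\eqref{eq:stable},
$$|t_i-a_i^\tran\hat\theta|\le(B^2+2)\delta\le B^3\delta,$$
and we may add $i$ to $I$. The rounding keeps all the $t_i$ of polynomial length.

After $m$ rounds we solve the equations $a_i^\tran\theta=t_i$ for $i\in I$.
The error in the solution is at most $B^{3m+1}\delta_0=2^{-k}$.
\end{proof}

\subsection{From data to a program}

We begin with a lower bound on a nonzero coefficient. Put $u_l=e^{\theta_l}$
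and $u^{a_i}=\prod_lu_l^{a_{il}}$. The score equations are
$\sum_ia_i(u^{a_i}-c_i)=0$. After multiplication by $(u_1\cdots u_m)^K$ they
are polynomial equations whose degrees and integer coefficients are bounded by
$B$. They have exactly one positive solution.

Consider a formula with one free real variable and $m$ existentially quantified
ones, whose polynomials have degree at most $D$ and integer coefficients of at
most $\tau$ bits. It is equivalent to a quantifier-free formula whose
polynomials have integer coefficients of $\tau D^{O(m)}$ bits
\citep[Theorem 14.16]{basu:poll:roy:2006}. Apply this to the formula that
defines the single number $e^{\hat\theta_j}-1$. That number must be a root of
one of the nonzero polynomials obtained. By Cauchy's bound on roots, there is an
absolute integer constant $C_0$ such that
\begin{align}\label{eq:gap}
\hat\theta_j=0\quad\text{or}\quad|e^{\hat\theta_j}-1|\ge2^{-B^{C_0m}}.
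\end{align}

Next we refine the output of Theorem~\ref{thm:digits} by a version of Newton's
method that uses only rational operations. Given a positive vector $u$, set
$\mu_i=u^{a_i}$ and $W=\mathrm{diag}(\mu)$, and update by
\begin{align}\label{eq:newton}
h=(A^\tran WA)^{-1}A^\tran(c-\mu),\qquad u_l\leftarrow u_l(1+h_l).
\end{align}
Let $\eta=\log u-\hat\theta$ be the error before the update, and suppose that
$\|\eta\|\le B^{-4}$. By the score equations,
$$A^\tran(c-\mu)=\sum_ia_i\mu_i\bigl(e^{-a_i^\tran\eta}-1\bigr)
=A^\tran W(-A\eta+\xi),\qquad|\xi_i|\le(a_i^\tran\eta)^2.$$
Now~\eqref{eq:wls} gives $\|h+\eta\|\le B^3\|\eta\|^2$, and hence
$\|h\|\le2\|\eta\|\le1/2$. The updated $u$ is positive. Because
$|\log(1+h_l)-h_l|\le h_l^2$, its error is at most
$(B^3+4)\|\eta\|^2\le B^4\|\eta\|^2$.

To start, compute a rational $\theta$ with $\|\theta-\hat\theta\|\le B^{-5}$.
Take $u_l=(1+\theta_l/Q)^Q$, where $Q$ is the least power of two exceeding
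$B^8$. Then $\|\eta\|\le B^{-5}+4B^2/Q\le B^{-4}/2$. After $k$ updates the
error is at most $\epsilon\equiv2^{-2^k}$.

Choose the least $k$ with $2^k\ge B^{C_0m}+3$. It is polynomial in the length
of the input. If $\hat\theta_j\le0$, then $u_j\le e^\epsilon\le1+2\epsilon$.
If $\hat\theta_j>0$, then~\eqref{eq:gap} gives
$u_j\ge(1+8\epsilon)(1-\epsilon)>1+2\epsilon$. So
$$\hat\theta_j>0\quad\text{if and only if}\quad u_j-1-2\epsilon>0.$$

Only $\theta$ is actually computed. For everything after it, we merely list the
operations. The integers needed are built from $1$ using their binary
expansions. The powers, including $\epsilon$, are formed by repeated squaring.
The matrix in~\eqref{eq:newton} is positive definite, so Gaussian elimination
needs no pivoting. This yields polynomially many operations
$+,-,\times,\div$, with no branching and no division by zero. We remove the
divisions by carrying each number as a numerator and a denominator, and we
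output the product of the final pair. This proves (a).

\subsection{From a program to data}\label{sec:construct}

For later use we record all that the proof of (b) requires of $G$. The
functions $\ell_0$ and $\ell_1$ are convex, and there is a point $\alpha_0$,
near which $G$ has four continuous derivatives, such that
\begin{align}\label{eq:basepoint}
p\equiv G(\alpha_0)\in(0,1)\cap\mathbb{Q},\qquad
\ell_1''(\alpha_0)>0,\qquad\ell_1'''(\alpha_0)\ne0.
\end{align}
Since $\ell_1$ is nonincreasing, these imply $G'(\alpha_0)>0$. For the logistic
link take $p=2/3$, where $\ell_1''=2/9$ and $\ell_1'''=-2/27$. Below, $C$ and
the constants in $O(\cdot)$ depend only on $G$ and $\alpha_0$, and $C$ may
change from line to line.

Replace the output $v$ of the given program by $2v-1$. We may then assume that
the program has length $s$ and that $v_s\ne0$. Let $H=4s+H_0$, where $H_0\ge4$
is a sufficiently large integer constant, and let $q=s+H$. Any larger $q$ would
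also do.

We arrange the program as a network with layers $0,1,\dots,q+s$. Each node $g$
has an integer value $v(g)$. Layer $0$ has two nodes of value $1$. Every other
node has one or two \emph{terms} $(\sigma,a,b)$, where $\sigma=\pm1$ and
$a\ne b$ are nodes of the preceding layer, and
$$v(g)=\sum_{\text{terms of }g}\sigma v(a)v(b).$$
Each of the layers $1,\dots,q+1$ has two nodes, both defined as the product of
the two nodes before them. For $1\le k\le s$, layer $q+k$ holds two copies of
each of $v_1,\dots,v_k$. An old value is carried forward as $v_iv_1$, a sum or
difference is formed as $v_iv_1\pm v_jv_1$, and a product is formed directly.
We always use the first copy of the left factor and the second copy of the right
one, which ensures that $a\ne b$.

Each term $(\sigma,a,b)$ of $g$ defines a \emph{triple} $\{a,b,g\}$ with sign
$\sigma$. Triples are counted with multiplicity. The number $D_g$ of triples
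containing $g$ is at most $4s+2\le H-2$.

The data have one predictor for each node. Let $e_g$ be the corresponding unit
vector. The observations are made in four steps.
\begin{enumerate}
\item For each triple take $y=1$ at the four points
$\omega_1e_a+\omega_2e_b+\omega_3e_g$, where each $\omega_l=\pm1$ and
$\omega_1\omega_2\omega_3=\sigma$.
\item For each node take $2(H-D_g)$ pairs of observations at $\pm e_g$, all
with $y=1$.
\item For each of the two nodes $g$ in layer $0$, change the response of one
observation at $-e_g$ to $y=0$.
\item There are now $n'$ observations, where $n'\ge4H$. Add $O(n')$ more at the
origin, at least one of them with $y=0$, to make the overall proportion of ones
exactly $p$.
\end{enumerate}

This takes polynomial time. We have $\sum_ix_i=0$ and
$\sum_ix_ix_i^\tran=4HI_d$. The inequalities in Assumption~\ref{as:overlap}
include $\alpha\le0$ and $\alpha\pm\beta_g\ge0$ for every $g$, so that
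assumption holds.

\subsection{The fit carries out the program}\label{sec:fit}

At $(\alpha_0,0)$ the gradient of $L$ vanishes except in the two coordinates of
layer $0$, where it equals $-G'(\alpha_0)/(p(1-p))$. Put
$\tilde x_i=(1,x_i^\tran)^\tran$, a vector of length at most $2$. On a
Euclidean ball of fixed radius about $(\alpha_0,0)$, the Hessian of $L$ is at
least
$$C^{-1}\sum_{i:y_i=1}\tilde x_i\tilde x_i^\tran\succeq C^{-1}(4H-4)I_{d+1}.$$
Since $L$ is convex and $H$ is large, $L$ has a unique minimizer, and
\begin{align}\label{eq:local}
|\hat\alpha-\alpha_0|+\|\hat\beta\|_2\le C/H.
\end{align}
Also $\hat\beta\ne0$. Otherwise we would have $\hat\alpha=\alpha_0$, and the
gradient there is not zero.

Put $\lambda(z)=\ell_1(\hat\alpha+z)$. When $\alpha=\hat\alpha$, a triple
contributes $\Psi(\beta_a,\beta_b,\sigma\beta_g)$ to $L$, where
$$\Psi(z_1,z_2,z_3)=\sum_{\omega_1\omega_2\omega_3=1}
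\lambda(\omega_1z_1+\omega_2z_2+\omega_3z_3).$$
This function is symmetric in its arguments. At $z_3=0$ the derivative
$\partial\Psi/\partial z_3$ is a mixed second difference of $\lambda'$, while
$\partial^2\Psi/\partial z_3^2$ is a sum of four values of $\lambda''$. The mean
value theorem therefore gives
\begin{align}\label{eq:gadget}
\frac{\partial\Psi}{\partial z_3}=4z_3\lambda''(\xi)+4z_1z_2\lambda'''(\xi'),
\qquad|\xi|,|\xi'|\le3\max_l|z_l|.
\end{align}
Similarly, a pair at $\pm e_g$ contributes $2\beta_g\lambda''(\xi)$ to
$\partial L/\partial\beta_g$, for some $|\xi|\le|\beta_g|$.

Rescale the coefficients by
$$u_g=\kappa\hat\beta_g,\qquad\kappa=-\frac{\lambda'''(0)}{H\lambda''(0)}.$$
By~\eqref{eq:basepoint} and~\eqref{eq:local}, $\kappa$ has the sign of
$-\ell_1'''(\alpha_0)$, and $C^{-1}\le H|\kappa|\le C$. For a node $g$ in layer
$t\ge1$, the equation $\partial L/\partial\beta_g=0$ becomes
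\begin{align}\label{eq:score}
u_g=\sum_{\text{triples }\tau\ni g}\sigma_\tau\bigl(1+O(\rho_t)\bigr)
\prod_{h\in\tau\setminus\{g\}}u_h,
\end{align}
where $\rho_t$ is the largest $|\hat\beta_h|$ in layers $t-1$, $t$ and $t+1$.
At most two of these triples come from the terms of $g$. The others are
feedback, and each of them multiplies a node of layer $t$ by one of layer $t+1$.

Let $M_t$ be the largest $|u_g|$ in layer $t$, with $M_{q+s+1}=0$. By
\eqref{eq:local}, $M_t\le C/H^2$, and the factors $1+O(\rho_t)$ lie in
$[1/2,3/2]$. Hence
$$M_t\le3M_{t-1}^2+\tfrac32HM_tM_{t+1}\le3M_{t-1}^2+\tfrac14M_t.$$
As $M_0\le1/8$, the $M_t$ are nonincreasing, with
\begin{align}\label{eq:decay}
M_t\le4M_{t-1}^2\quad\text{and}\quad M_t\le2^{-2^t}.
\end{align}
Because $\hat\beta\ne0$, this shows that $M_0>0$. It also shows that
$\rho_t\le CHM_{t-1}$ and that the feedback is at most $6HM_{t-1}^3$.
Returning to~\eqref{eq:score}, we get
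\begin{align}\label{eq:forward}
\Bigl|u_g-\sum_{\text{terms of }g}\sigma u_au_b\Bigr|\le CHM_{t-1}^3.
\end{align}

For $0\le t\le q$, exchanging the two predictors of layer $t$ only permutes the
observations. By uniqueness their coefficients are equal. Since
$CHM_0\le1/2$, inequality~\eqref{eq:forward} gives $u_g\ge M_{t-1}^2/2$ in
layers $1$ through $q$. By induction, both nodes of layer $q$ have
$u_g=\epsilon\equiv M_q>0$.

For $g$ in layer $q+k$, put $z(g)=u_g/\epsilon^{2^k}$. Let $R_k=4^{2^k-1}$, so
that $R_0=1$ and $R_k=4R_{k-1}^2$. Then $|v(g)|\le R_k$, and $|z(g)|\le R_k$
by~\eqref{eq:decay}. Let $E_k$ be the largest value of $|z(g)-v(g)|$ in layer
$q+k$. We have $E_0=0$. Dividing~\eqref{eq:forward} by $\epsilon^{2^k}$ gives
$$E_k\le4R_{k-1}E_{k-1}+CH\epsilon R_{k-1}^2.$$
By induction $E_k\le CH\epsilon R_k^2$, with the same $C$. Since $q\ge s+H$,
$$E_s\le CH\,2^{-2^q}\,2^{2^{s+2}}<1.$$

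Let $j$ be a copy of $v_s$ in the last layer. Because $v_s$ is a nonzero
integer, $z(j)$ has its sign. Therefore
\begin{align}\label{eq:answer}
\sign(\hat\beta_j)=-\sign(\ell_1'''(\alpha_0))\,\sign(v_s).
\end{align}
For the logistic link with $p=2/3$ this is $\sign(v_s)$, which proves (b).
\qed

\medskip
The construction has a consequence that needs no complexity assumption. Keep
$s=1$ and let $q$ grow. Then $d=2q+4$ and $n=O(d)$, and~\eqref{eq:decay} gives
$$0<\hat\beta_j\le C\,2^{-2^{d/2-1}}.$$
So a coefficient can begin with exponentially many zero digits, although the
design is orthogonal and all the fitted probabilities are near $2/3$.
By Cramer's rule, a nonzero least squares coefficient for data with entries in
$\{-1,0,1\}$ has absolute value at least $n^{-d-1}$.

\section{Generalizations}\label{sec:general}

We extend the results in three directions. Part (b) of Theorem~\ref{thm:main}
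carries over to other links, and part (a) carries over to other likelihoods.
Lastly, we ask what difficulty remains when very small coefficients are excluded.

\subsection{Assumptions}

Now let $G$ be a nondecreasing function from $\real$ to $[0,1]$. Our first
condition is the one from \cite{silv:1981} under which \cite{owen:roed:2014}
obtain their rule. The second asks for smoothness on just one interval.

\begin{assumption}[Log-concave link]\label{as:link}
Both $\ell_0$ and $\ell_1$ are convex, with the value $+\infty$ allowed, and
$G$ increases strictly on the set where $0<G<1$.
\end{assumption}

\begin{assumption}[Local smoothness]\label{as:smooth}
On some nonempty open interval, $0<G<1$ and $G$ has four continuous derivatives.
\end{assumption}

The probit, complementary log-log, Laplace and uniform links satisfy both
assumptions.

\begin{lemma}\label{lem:link}
Under Assumptions~\ref{as:link} and~\ref{as:smooth}, either $G$ or its
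reflection $1-G(-z)$ has a point $\alpha_0$ as in~\eqref{eq:basepoint}.
\end{lemma}
\begin{proof}
Suppose that $\ell_0'''$ and $\ell_1'''$ both vanish on the interval of
Assumption~\ref{as:smooth}. Then $e^{-P_0}+e^{-P_1}=1$ there, for two
nonconstant polynomials $P_0$ and $P_1$. By analyticity this identity holds on
all of $\real$. Both polynomials are then nonnegative, so both tend to
$+\infty$, which contradicts the identity.

Hence $\ell_y'''\ne0$ on some open subinterval, for $y=0$ or $y=1$. On it
$\ell_y''$ is nonnegative and strictly monotone, and so it is positive.
Being continuous and strictly increasing, $G$ takes a rational value there.
If $y=0$, we pass to the reflection.
\end{proof}

\subsection{Other links}

\begin{theorem}\label{thm:links}
Let $G$ satisfy Assumptions~\ref{as:link} and~\ref{as:smooth}. Then part (b) of
Theorem~\ref{thm:main} holds for the binary regression with inverse link $G$,
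and the MLE for the data produced exists and is unique.
\end{theorem}
\begin{proof}
Reflecting $G$ and exchanging the two responses negates the MLE, and negating
the predictors then restores the slopes. So by Lemma~\ref{lem:link} we may
assume~\eqref{eq:basepoint}. Sections~\ref{sec:construct} and~\ref{sec:fit}
now give~\eqref{eq:answer}. If $\ell_1'''(\alpha_0)>0$, we negate predictor $j$.
The algorithm depends on $G$ only through $p$, $H_0$ and these two choices
of sign.
\end{proof}

All of these links share one linear sign rule when $d=1$. None of them has a
polynomial time sign rule for general $d$, unless PosSLP can be solved in
polynomial time.

The links need not agree with each other, either. The probit link has
$\ell_1''>0$ and $\ell_1'''<0$ everywhere \citep{samp:1953}. With $p=2/3$ and
$H_0$ large, the same data carry out the program under both the logistic and
the probit link. With $p=1/3$, equation~\eqref{eq:answer} shows that the two
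estimates of $\beta_j$ have opposite signs.

\subsection{Other likelihoods}

Consider a likelihood of the form
\begin{align}\label{eq:choice}
\prod_{i=1}^n\frac{\exp(x_{ik_i}^\tran\beta)}{\sum_k\exp(x_{ik}^\tran\beta)},
\end{align}
where the rational vectors $x_{ik}$ are listed in the input and $k_i$ is the
observed alternative. This covers multinomial logistic regression, the
Bradley--Terry and Plackett--Luce models, and Cox's partial likelihood with
Breslow's treatment of ties.

\begin{theorem}\label{thm:choice}
Part (a) of Theorem~\ref{thm:main} holds for every regular
problem~\eqref{eq:poisson}. Both it and Theorem~\ref{thm:digits} hold
for~\eqref{eq:choice} whenever that likelihood has a unique maximizer.
\end{theorem}
\begin{proof}
The first claim was proved in Section~\ref{sec:proof}. For the second, clear
denominators. Give the pair $(i,k)$ the log mean $\gamma_i+x_{ik}^\tran\beta$,
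with count $1$ if $k=k_i$ and count $0$ otherwise. Minimizing $f$ over the
$\gamma_i$ leaves $n$ minus the logarithm of~\eqref{eq:choice}. So this is a
regular problem with the same $\hat\beta$.
\end{proof}

\subsection{Coefficients that are far from zero}

The coefficients built in Section~\ref{sec:construct} are far too small to
matter in an application. A closed form rule might still work whenever the
coefficient is large. Rules made from a fixed number of rounds of sums,
products, determinants and comparisons belong to NC, the class of problems with
fast parallel algorithms. The mean difference rule and the least squares rule
are both of this kind. The next theorem excludes all such rules, unless
$\mathrm{NC}=\mathrm{P}$.

\begin{theorem}\label{thm:large}
For logistic regressions that satisfy Assumption~\ref{as:overlap} and have
$|\hat\beta_j|\ge1$, the sign of $\hat\beta_j$ can be found in polynomial time.
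Finding it is P-hard under logarithmic space reductions, even when predictor
$j$ takes values in $\{-1,0,1\}$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:digits}. For the second, let
$v_0=1$, and for $g=1,\dots,s$ let $v_g=\max(-v_a,-v_b)$, where $a,b<g$ are
given for each $g$. This is a circuit of NAND gates, and finding $v_s$ is
P-complete \citep{gree:hoov:ruzz:1995}.

Use predictors $0,\dots,s$. Take responses $1,0$ at the origin and responses
$1,1,0$ at $e_0/(100s)$. For each gate take $y=1$ at the three points
$$10g\,e_0-e_g,\qquad10g\,e_0+e_g+2e_a,\qquad10g\,e_0+e_g+2e_b.$$
The inequalities in Assumption~\ref{as:overlap} force
$\alpha,\beta_0,\dots,\beta_s$ to vanish in turn, so that assumption holds.

Change coordinates to $\alpha$, $\gamma=\alpha+\beta_0/(100s)$ and
$\delta_g=\beta_g-v_g\beta_0$ for $g\ge1$, and put $\delta_0=0$.
Consider the box
$$|\alpha|\le0.1,\qquad|\gamma-\log2|\le0.1,\qquad|\delta_g|\le g.$$
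We show that on each face the outward partial derivative of $L$ is positive.
In the box, $\beta_0\ge49s$, and the three linear predictors of gate $g$ are
within $4\beta_0$ of $10g\beta_0$.

On the faces for $\alpha$ and $\gamma$, the first five observations contribute
at least $0.04$ to the outward derivative. The others contribute at most
$4200s^3e^{-6\beta_0}<0.01$ in absolute value.

Let $r_1,r_2,r_3$ be the values of $1-G$ at the three points of gate $g$. Then
$\partial L/\partial\delta_g=r_1-r_2-r_3-r_*$, where $r_*$ comes from later
gates and $0\le r_*\le8se^{-2\beta_0}r_1\le0.01r_1$. To within one percent,
$$r_2/r_1=e^{-2(\beta_g+\beta_a)}\quad\text{and}\quad
r_3/r_1=e^{-2(\beta_g+\beta_b)}.$$
Now $\min(v_g+v_a,v_g+v_b)=0$ and $|\delta_a|,|\delta_b|\le g-1$. If
$\delta_g=g$, then both $\beta_g+\beta_a$ and $\beta_g+\beta_b$ are at least
$1$, and the derivative is positive. If $\delta_g=-g$, then one of them is at
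most $-1$, and the derivative is negative.

The minimizer of $L$ over the box is therefore interior, and by convexity it is
the MLE. Hence $v_s\hat\beta_s\ge\hat\beta_0-s\ge48s$, and we take $j=s$.
\end{proof}

Two questions are not answered here. For the probit link we have proved only
the lower bound. There is no evident analogue of~\eqref{eq:gap}, and we do not
know whether the exact sign is computable at all. Also, our hard examples let
$d$ grow. We do not know whether the logistic sign can be found in polynomial
time for fixed $d\ge2$, when the predictors are written in binary.

\begin{thebibliography}{}

\bibitem[Albert and Anderson, 1984]{albe:ande:1984}
Albert, A. and Anderson, J.~A. (1984).
\newblock On the existence of maximum likelihood estimates in logistic
regression models.
\newblock {\em Biometrika}, 71(1):1--10.

\bibitem[Allender et~al., 2009]{alle:etal:2009}
Allender, E., B\"urgisser, P., Kjeldgaard-Pedersen, J., and Miltersen, P.~B.
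(2009).
\newblock On the complexity of numerical analysis.
\newblock {\em SIAM Journal on Computing}, 38(5):1987--2006.

\bibitem[Baker, 1994]{bake:1994}
Baker, S.~G. (1994).
\newblock The multinomial-{P}oisson transformation.
\newblock {\em The Statistician}, 43(4):495--504.

\bibitem[Basu et~al., 2006]{basu:poll:roy:2006}
Basu, S., Pollack, R., and Roy, M.-F. (2006).
\newblock {\em Algorithms in Real Algebraic Geometry}.
\newblock Springer, Berlin, second edition.

\bibitem[Belrose et~al., 2023]{belr:etal:2023}
Belrose, N., Schneider-Joseph, D., Ravfogel, S., Cotterell, R., Raff, E., and
Biderman, S. (2023).
\newblock {LEACE}: Perfect linear concept erasure in closed form.
\newblock In {\em Advances in Neural Information Processing Systems 36}.

\bibitem[Ben-Tal and Teboulle, 1990]{bent:tebo:1990}
Ben-Tal, A. and Teboulle, M. (1990).
\newblock A geometric property of the least squares solution of linear equations.
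\newblock {\em Linear Algebra and its Applications}, 139:165--170.

\bibitem[B\"urgisser and Jindal, 2024]{burg:jind:2024}
B\"urgisser, P. and Jindal, G. (2024).
\newblock On the hardness of {PosSLP}.
\newblock In {\em Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[B\"urgisser et~al., 2020]{burg:etal:2020}
B\"urgisser, P., Li, Y., Nieuwboer, H., and Walter, M. (2020).
\newblock Interior-point methods for unconstrained geometric programming and
scaling problems.
\newblock arXiv:2008.12110.

\bibitem[Catanese et~al., 2006]{cata:etal:2006}
Catanese, F., Ho\c{s}ten, S., Khetan, A., and Sturmfels, B. (2006).
\newblock The maximum likelihood degree.
\newblock {\em American Journal of Mathematics}, 128(3):671--697.

\bibitem[Etessami et~al., 2017]{etes:stew:yann:2017}
Etessami, K., Stewart, A., and Yannakakis, M. (2017).
\newblock A polynomial time algorithm for computing extinction probabilities of
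multitype branching processes.
\newblock {\em SIAM Journal on Computing}, 46(5):1515--1553.

\bibitem[Garey et~al., 1976]{gare:grah:john:1976}
Garey, M.~R., Graham, R.~L., and Johnson, D.~S. (1976).
\newblock Some {NP}-complete geometric problems.
\newblock In {\em Proceedings of the Eighth ACM Symposium on Theory of
Computing}, pages 10--22.

\bibitem[Greenlaw et~al., 1995]{gree:hoov:ruzz:1995}
Greenlaw, R., Hoover, H.~J., and Ruzzo, W.~L. (1995).
\newblock {\em Limits to Parallel Computation: P-Completeness Theory}.
\newblock Oxford University Press, New York.

\bibitem[Gr\"otschel et~al., 1988]{grot:lova:schr:1988}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988).
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, Berlin.

\bibitem[Miltzow and Schmiermann, 2024]{milt:schm:2024}
Miltzow, T. and Schmiermann, R.~F. (2024).
\newblock On classifying continuous constraint satisfaction problems.
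\newblock {\em TheoretiCS}, 3.

\bibitem[Owen and Roediger, 2014]{owen:roed:2014}
Owen, A.~B. and Roediger, P.~A. (2014).
\newblock The sign of the logistic regression coefficient.
\newblock arXiv:1402.0845.

\bibitem[Ray et~al., 2013]{ray:roed:neye:2013}
Ray, D.~M., Roediger, P.~A., and Neyer, B.~T. (2013).
\newblock Commentary: Three-phase optimal design for sensitivity experiments.
\newblock {\em Journal of Statistical Planning and Inference}.

\bibitem[Sampford, 1953]{samp:1953}
Sampford, M.~R. (1953).
\newblock Some inequalities on {M}ill's ratio and related functions.
\newblock {\em Annals of Mathematical Statistics}, 24(1):130--132.

\bibitem[Silvapulle, 1981]{silv:1981}
Silvapulle, M.~J. (1981).
\newblock On the existence of maximum likelihood estimators for the binomial
response models.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 43:310--313.

\bibitem[Straszak and Vishnoi, 2019]{stra:vish:2019}
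Straszak, D. and Vishnoi, N.~K. (2019).
\newblock Maximum entropy distributions: Bit complexity and stability.
\newblock In {\em Proceedings of the 32nd Conference on Learning Theory}.

\bibitem[Tarasov and Vyalyi, 2008]{tara:vyal:2008}
Tarasov, S.~P. and Vyalyi, M.~N. (2008).
\newblock Semidefinite programming and arithmetic circuit evaluation.
\newblock {\em Discrete Applied Mathematics}, 156(11):2070--2078.

\bibitem[Tardos, 1986]{tard:1986}
Tardos, \'E. (1986).
\newblock A strongly polynomial algorithm to solve combinatorial linear programs.
\newblock {\em Operations Research}, 34(2):250--256.

\bibitem[Tiwari, 1992]{tiwa:1992}
Tiwari, P. (1992).
\newblock A problem that is easier to solve on the unit-cost algebraic {RAM}.
\newblock {\em Journal of Complexity}, 8(4):393--397.

\end{thebibliography}
\end{document}
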